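# Which Ways of Combining Two Lists Beat One? Complementarity Beyond the Shortlist

Claude

*Autonomous unpublished manuscript*

## Abstract

Donahue, Gollapudi and Kollias showed that two independent, equally accurate Mallows rankings find the best item more often than one, when the first nominates two finalists and the second picks between them. We ask how much this has to do with the protocol. Take any number of such lists and any rule that ignores the names of the items and keeps its choice when a chosen item trades places with an unchosen item above it. We prove that the rule strictly beats a single list, unless it simply copies one. This covers shortlists, alternating vetoes, drafts and positional voting rules, for any number of winners and every nonconstant monotone utility. Under the usual weaker form of monotonicity, the statement is false.

We then determine when *some* rule can beat the best list. For unequal accuracies we give an exact criterion: with many items, a list of accuracy $\phi$ can be improved if and only if the other accuracies sum to more than $\ln\cosh\phi$. For an anchored human with the algorithm's accuracy parameter and at least five items, complementarity is achievable at every accuracy if and only if the anchoring weight is at most $1/2$.

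## 1 Introduction

We start with a scenario.

> A chemist can afford to synthesize one of $n$ compounds. She has ranked them, and so has a model that is about as reliable as she is. One colleague suggests that she pick her favorite among the model's top five. Another suggests adding the two ranks. A third suggests that she and the model take turns crossing compounds out. Which suggestions are sure to do better than either ranking alone?

Donahue, Gollapudi and Kollias [5] study the first suggestion, which we call the *shortlist*. They find that a shortlist of two helps when accuracies are equal, that it tolerates a limited gap in accuracy, and that it hurts when the human is fully anchored on the algorithm. Each finding could be a fact about shortlists or a fact about the two lists.

Their proof gives a reason to suspect the latter. It rests on the *best-item mapping*, which exchanges two items in both lists at once, and this operation makes sense for any rule. We let the exchange act on each list separately. This splits the outcomes into Boolean cubes, on each of which the rule is a vote between two items that may end with neither being chosen. Such a vote is strictly more reliable than one voter unless one voter decides it. We then show that a rule decided by a single list on every cube is decided by the same list everywhere.

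Section 2 discusses earlier work, Section 3 gives the model, and Section 4 develops the cubes. Section 5.1 proves the main theorem, and Section 5.2 finds the exact region of unequal accuracies in which any rule can help. Section 6 treats anchoring and Section 7 concludes. Full proofs are in Appendix A.

## 2 Related work

The closest work is [5], which studies *complementarity* in the sense of Bansal et al. [1]. Its positive theorem concerns a shortlist of two, its results on unequal accuracy concern three items, and its anchoring theorem concerns full anchoring. Song et al. [15] extend the shortlist model to misaligned preferences and general utilities. Kleinberg and Raghavan [10] show that the second of two hiring firms prefers an independent Mallows list to a shared list of the same accuracy. This statement and Theorem 1 of [5] are both special cases of our Corollary 1.

For two alternatives the picture is classical. The amplification of accuracy by monotone Boolean functions goes back to Moore and Shannon [11], and Nitzan and Paroush [13] identify the optimal rule for unequal voters. For many alternatives, work on Mallows noise has emphasized optimal estimators [16] and the number of votes needed to recover the truth [2]. We know of no earlier comparison with a single voter that holds for a whole axiomatic class of rules at every finite size. Our Lemma 3 is in the spirit of the Muller–Satterthwaite theorem [12], but has different hypotheses and a direct proof.

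Recent work finds limits to collaboration in other models: calibrated binary predictions [14], repeated binary queries [9], and correlated continuous signals [3, 8]. These results do not address Mallows rankings.

## 3 Models and notation

### 3.1 Rules for combining lists

There are $n\ge2$ items with true order $\pi^*=(x_1,\dots,x_n)$. A *profile* $P=(\pi^1,\dots,\pi^m)$ consists of $m\ge 2$ orderings of the items, called lists. A *rule* $f$ maps each profile to a set of $\ell$ chosen items, where $1\le \ell\le n-1$ is fixed. It is a *dictatorship* if it always returns the top $\ell$ items of one fixed list. When $\ell=1$, a rule achieves *complementarity* if it picks $x_1$ with strictly higher probability than each list does alone.

**Definition 1.** A rule is *neutral* if renaming the items in all lists renames its output in the same way.

**Definition 2.** A rule is *exchange-monotone* if, whenever a list ranks some $y\notin f(P)$ above some $x\in f(P)$, exchanging $x$ and $y$ in that list leaves the output unchanged.

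**Example 1.** The following rules are neutral and exchange-monotone.

- *Score rules.* Score each item by a common nonincreasing function of its $m$ ranks and choose the best $\ell$, breaking ties by a fixed list. An exchange helps $x$, hurts $y$, and changes no other item's ranks. Plurality, veto, Borda, reciprocal rank fusion [4] and their weighted versions are of this kind.
- *Elimination rules.* The lists take turns, on any fixed schedule, deleting their lowest remaining item. A list only deletes items that it ranks below every eventual survivor, so the exchange changes no deletion.
- *Drafts.* The lists take turns choosing their highest remaining item. This is the mirror image of elimination.

The shortlist of size $k$ is the elimination rule in which the algorithm takes $n-k$ turns and the human then takes $k-1$. It is not a dictatorship when $2\le k\le n-1$.

### 3.2 Assumptions

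Neutrality prevents a rule from knowing the answer in advance. Our main theorem concerns deterministic rules, and extends by averaging to rules drawn at random, such as breaking ties by a random list. Breaking ties by a coin is different. The veto rule with uniform tie-breaking succeeds with probability only $1/(n-1)$ on perfect lists. Our impossibility results assume only neutrality and allow any randomization.

### 3.3 Noise models

Let $d$ be the Kendall tau distance. A Mallows list of accuracy $\phi>0$ equals $\pi$ with probability proportional to $q^{d(\pi^*,\pi)}$, where $q=e^{-\phi}$. Write $[n]=1+q+\dots+q^{n-1}$. We use three standard facts, each obtained by counting inversions.

- **(M1)** If $x_i$ is above $x_{i+1}$ in a list, exchanging them multiplies its probability by $q$.
- **(M2)** The position of $x_1$ is independent of the order of the other items, and that order is Mallows.
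- **(M3)** The top item is $x_j$ with probability $q^{j-1}/[n]$. Given the top item, the rest of the list is Mallows.

The lists are independent except in Section 6, which uses the anchoring model of [5]. There the algorithm's list $\pi^a$ is Mallows with accuracy $\phi_a$. Given $\pi^a$, the human's list $\pi^h$ has probability proportional to
$$\exp\big(-\phi_h[(1-w)\,d(\pi^*,\pi^h)+w\,d(\pi^a,\pi^h)]\big),$$
where $w\in[0,1]$ is the anchoring weight.

## 4 Preliminary tools: exchanging two items one list at a time

Fix items $x,y$. Group two profiles together if they differ only by exchanging $x$ and $y$ in some of the lists. We call each group an *$(x,y)$-cube* and identify it with $\{0,1\}^m$, setting $b_v=1$ when list $v$ has $x$ above $y$. The best-item mapping of [5] sends $b$ to the opposite corner $\bar b$.

Call $U\subseteq\{0,1\}^m$ *admissible* if it is increasing and contains no two opposite corners.

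**Lemma 1.** *Let $f$ be neutral and exchange-monotone, and let $S$ contain $x$ but not $y$. In every $(x,y)$-cube, $U=\{b:f(b)=S\}$ is admissible, and $f(b)=S-x+y$ if and only if $\bar b\in U$.*

**Example 2.** Take the shortlist of two out of three items, with both lists equal to $(x,z,y)$. The winner is $x$. Exchanging $x$ and $y$ in just one list makes $z$ the winner, and exchanging them in both makes $y$ the winner. Hence $U=\{(1,1)\}$. If $x=x_1$ and $y=x_2$, the odds of choosing $y$ rather than $x$ on this cube are $q^2$, compared with $q$ for a single list.

No admissible set gives worse odds than a single list. Let $\mu_p$ be the law of $m$ independent bits of mean $p$.

**Lemma 2.** *Let $U$ be admissible, $0<q<1$ and $p=1/(1+q)$. Then $\mu_{1-p}(U)\le q\,\mu_p(U)$. Equality holds if and only if $U$ is empty or $U=\{b:b_v=1\}$ for some $v$.*

This follows from a classical inequality for increasing events [7, Theorem 2.38], which we reprove in order to track equality.

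Call $f$ *locally dictatorial* if every nonempty set $U$ in Lemma 1 has the form $\{b:b_v=1\}$. The deciding list $v$ is allowed to vary with $S$, the pair and the cube. In fact it cannot vary.

**Lemma 3.** *A neutral, exchange-monotone, locally dictatorial rule is a dictatorship.*

## 5 Complementarity with independent lists

### 5.1 Equal accuracy

**Theorem 1.** *Let the lists be independent Mallows lists, each of accuracy at least $\phi$. Let $f$ be neutral, exchange-monotone and not a dictatorship. For every $\ell$-set $S$ with $x_i\in S$ and $x_{i+1}\notin S$,*
$$\Pr[f=S-x_i+x_{i+1}]\;<\;e^{-\phi}\,\Pr[f=S].$$
*For the top $\ell$ items of a single list of accuracy $\phi$, the two sides are equal.*

*Proof sketch.* Condition on an $(x_i,x_{i+1})$-cube. By (M1), its bits are independent and their biases do not depend on where the two items sit. Lemma 2 gives the weak inequality on every cube, and Lemma 3 supplies a cube on which it is strict. ∎

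Call a utility $V$ on $\ell$-sets *monotone* if replacing $x_i$ by $x_{i+1}$ never increases it.

**Corollary 1.** *Under the hypotheses of Theorem 1, every nonconstant monotone utility has strictly larger expectation under $f$ than under a single list of accuracy $\phi$. In particular, for $\ell=1$ and equal accuracies, a neutral exchange-monotone rule achieves complementarity if and only if it is not a dictatorship.*

Thus, among these rules, copying one of several equally accurate lists is the worst thing to do. All three of the chemist's colleagues are right, provided $n>5$.

The usual monotonicity axiom only asks that the winner keep winning when it moves up one place. One might expect this to suffice, but it does not.

**Proposition 1.** *For $n=5$ and $m=2$ there is a neutral rule, monotone in the usual sense, that always picks the top item of one of the lists, yet picks $x_1$ strictly less often than a single list at every common accuracy $\phi>0$.*

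This rule uses the order of three losing items to decide which list to follow. That order carries a little information about which list is right, and the rule uses it the wrong way.

### 5.2 Unequal accuracy

From here on $\ell=1$. Theorem 1 guarantees an improvement on the weakest list. We now ask when any rule improves on the strongest. One cautious rule decides the matter.

**Definition 3.** Let $t$ and $c$ be the first and second items of list 1. The *override rule* picks $c$ if every other list ranks $c$ first and $t$ last. Otherwise it picks $t$.

This rule is neutral. It is also exchange-monotone: raising $t$ cannot trigger an override, and raising a winning $c$ puts it first in every list.

**Theorem 2.** *Take independent Mallows lists with accuracies $\phi_1\ge\dots\ge\phi_m>0$, and put $\psi=\phi_2+\dots+\phi_m$. The following are equivalent.*

1. *Some neutral rule achieves complementarity.*
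2. *The override rule achieves complementarity.*
3. *The accuracies satisfy*
$$\sum_{j=1}^{n-1}e^{-j(\phi_1-\psi)}\;>\;\sum_{j=0}^{n-2}e^{-j(\phi_1+\psi)}.\tag{1}$$

*If $e^{\psi}>\cosh\phi_1$, then (1) holds for all large $n$. Otherwise it holds for no $n$.*

*Proof sketch.* Put a uniform prior on the true order. List 1 can be beaten exactly when some profile makes another item more likely to be best than $t$. The profiles that trigger an override maximize these posterior odds, and the maximum is the ratio of the two sides of (1). ∎

For $n=2$, condition (1) is $\psi>\phi_1$, as in [13]. With more items much weaker help becomes useful: the threshold $\ln\cosh\phi_1$ is about $\phi_1^2/2$ for small $\phi_1$. On the other hand, a partner who trails by $\ln 2$ or more is useless under every rule and for every $n$.

For comparison, take $n=3$, $m=2$ and $\lambda=e^{-(\phi_1-\phi_2)}$. The shortlist with the stronger agent choosing is complementary when $\lambda+\lambda^2>1+e^{-\phi_1}$ [5, proof of Lemma 2]. The full achievable region is $\lambda+\lambda^2>1+e^{-\phi_1-\phi_2}$.

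## 6 How much anchoring can be tolerated

Let the algorithm hold list 1. Shortlists are fragile under anchoring. Fix $n$, $k\ge2$ and $0<w\le1/2$, let $\phi_a=\phi_h=\phi$, and let $q=e^{-\phi}\to0$. Put $\pi'=(x_2,x_1,x_3,\dots,x_n)$. The shortlist errs on the profile $(\pi^*,\pi')$, of probability $q-O(q^2)$. It also errs on $(\pi',\pi')$, of probability at least $q^{2-2w}/2-O(q^2)$. The algorithm alone errs with probability at most $q$, so even slight anchoring defeats every shortlist at high accuracy.

This fragility belongs to the protocol. The lists themselves tolerate much more.

**Theorem 3.** *In the anchored model:*

1. *If $e^{2(1-w)\phi_h}\le\cosh\phi_a$, then for every $n$ no neutral rule picks $x_1$ more often than the algorithm alone.*
2. *If $\phi_a=\phi_h$, $n\ge5$ and $w\le1/2$, then the override rule achieves complementarity.*

*Proof sketch.* The human's likelihood depends on the true order through its exponent and through its normalizing constant. An adjacent exchange in the true order changes each factor by at most $e^{(1-w)\phi_h}$, so the bound behind Theorem 2 applies with $\psi=2(1-w)\phi_h$. For the second part, we estimate the normalizing constants on the profiles that trigger an override. ∎

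If $w>1/2$ and $\phi_a=\phi_h\ge(\ln2)/(2w-1)$, the first part applies. This gives a sharp threshold.

**Corollary 2.** *For $n\ge5$, complementarity is achievable at every common accuracy if and only if $w\le1/2$.*

## 7 Discussion and future work

For independent, equally accurate Mallows lists, complementarity needs no careful choice of protocol. The choice starts to matter when accuracies differ or the human is anchored. Our results determine the sign of the gain, which can be very small, as it is for the rarely triggered override rule.

The proof of Theorem 1 uses only independence, full support, and the fact that the factor in (M1) is at most $q$. In random utility models that factor depends on the positions of the two items, and we do not know whether Corollary 1 has an analogue for Gaussian or Plackett–Luce lists. We make no claim about pairwise rules such as Kemeny's. The exact anchoring threshold at a fixed accuracy also remains open.

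## A Proofs

### Proof of Lemma 1

Changing $b_v$ from 0 to 1 exchanges $x$ with $y$ in a list where $y$ was higher. By exchange-monotonicity, $U$ is increasing. Passing from $b$ to $\bar b$ exchanges the names $x$ and $y$ in all lists, so neutrality gives the last claim. Since $S\ne S-x+y$, no two opposite corners lie in $U$. ∎

### Proof of Lemma 2

We claim that for nonempty increasing $U$, $0<r<1$ and $\gamma>1$,
$$\mu_{r^\gamma}(U)\le\mu_r(U)^\gamma,\tag{2}$$
with equality only if $U=\{b:b_v=1\text{ for all }v\in T\}$ for some set $T$.

We induct on $m$, the case $m=0$ being trivial. Let $U_0\subseteq U_1$ be the sections of $U$ along the last coordinate, with $\mu_r$-measures $a_0\le a_1$. Then
$$\mu_{r^\gamma}(U)\le (ra_1)^\gamma+a_0^\gamma-(ra_0)^\gamma\le\big(ra_1+(1-r)a_0\big)^\gamma .$$
The first step is the inductive hypothesis. The second compares the values of $\theta\mapsto(\theta+(1-r)a_0)^\gamma-\theta^\gamma$ at $ra_0$ and $ra_1$. This function is nondecreasing, and strictly increasing if $a_0>0$. Equality therefore forces $U_1$ to have the stated form and $U_0$ to be $\emptyset$ or $U_1$. This proves the claim.

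Now let $U$ be admissible and nonempty. It contains at most half the cube, so $\mu_{1/2}(U)=2^{-s}$ with $s\ge1$. Applying (2) with $(r,r^\gamma)=(1/2,1-p)$ and with $(r,r^\gamma)=(p,1/2)$ gives
$$\mu_{1-p}(U)\le(1-p)^s,\qquad \mu_p(U)\ge p^s.$$
The ratio is thus at most $q^s\le q$. Equality requires $s=1$ and equality in (2), so $|T|=1$. Conversely, the empty set and the sets $\{b_v=1\}$ give equality. ∎

### Proof of Lemma 3

For $x\in f(P)$ and $y\notin f(P)$, let $v(P,x,y)$ be the deciding list for $S=f(P)$ on the $(x,y)$-cube through $P$. That list has $x$ above $y$, and:

$(*)$ Exchanging $x$ and $y$ in a set $T$ of lists gives output $f(P)$ if $v(P,x,y)\notin T$, and $f(P)-x+y$ otherwise.

Reversing all lists and complementing the output preserves the hypotheses. Each statement below therefore has a *mirror*, with chosen and unchosen items interchanged. Write $S=f(P)$ and let $S^c$ be its complement.

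**Step 1.** *If $y,z\notin S$ both lie above some $x\in S$ in list $u$, then exchanging $y$ and $z$ in list $u$ preserves the output.*

Say the three positions hold $(y,z,x)$. By exchange-monotonicity, $(y,x,z)$ and then $(x,y,z)$ have output $S$. By $(*)$, the arrangement $(z,y,x)$ has output $S$ or $S-x+z$. In the second case, apply $(*)$ to the pair $z,y$. It shows that $(y,z,x)$ has output $S-x+z$ or $S-x+y$, a contradiction.

**Step 2.** Call $P$ *aligned* if all lists agree on the order within $S$ and on the order within $S^c$. *If $P$ is aligned, then $v(P,x,y)$ is the same list $v(P)$ for all $x\in S$ and $y\notin S$.*

Fix $x\in S$. Let $z$ be the common last element of $S^c$, and put $v=v(P,x,z)$. Exchange $x$ and $z$ in each list $u\ne v$ that has $x$ above $z$. By $(*)$ the output is still $S$, and now $x$ lies below all of $S^c$ in every list $u\ne v$.

By Step 1 we may permute $S^c$ arbitrarily in these lists. By exchange-monotonicity we may then exchange $x$, in each of them, with any one element of $S^c$. So every rearrangement of $S^c\cup\{x\}$ within its positions in the lists $u\ne v$ has output $S$.

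One such rearrangement is obtained from $P$ by exchanging $x$ and $y$ in all lists other than $v$. By $(*)$, $v(P,x,y)=v$. Thus $v(P,x,y)$ does not depend on $y$. By the mirror statement, it does not depend on $x$.

**Step 3.** Start from a profile whose lists are identical. It is aligned. Let $S$ be its output and $v$ its deciding list. List $v$ has every element of $S$ above every element of $S^c$, so $S$ is its top $\ell$.

As long as some list $u\ne v$ has an $x\in S$ immediately above a $y\notin S$, exchange them. The output stays $S$ by $(*)$, and the profile stays aligned. The two profiles lie in one $(x,y)$-cube, so this pair keeps its deciding list. By Step 2, all pairs do.

The process ends with $S$ at the bottom of every list $u\ne v$. By Step 1 and its mirror, we may now reorder $S^c$ and $S$ arbitrarily in those lists. Every ordering of the items can be reached from one with $S$ at the bottom by repeatedly lifting an element of $S$ over an element of $S^c$. Hence the output is $S$ whatever the lists $u\ne v$ are. By neutrality, $f$ always returns the top $\ell$ of list $v$. ∎

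### Proof of Theorem 1

Put $q=e^{-\phi}$, $p=1/(1+q)$ and $S'=S-x_i+x_{i+1}$. Condition on an $(x_i,x_{i+1})$-cube, and let $U$ be as in Lemma 1. By (M1), the bits $b_v$ are independent with means at least $p$. Since $U$ is increasing, Lemma 2 gives
$$\Pr[f=S'\mid\text{cube}]=\Pr[\bar b\in U]\le\mu_{1-p}(U)\le q\,\mu_p(U)\le q\Pr[f=S\mid\text{cube}].$$

By Lemma 3, some set, pair and cube give a nonempty $U$ that is not of the form $\{b_v=1\}$. By neutrality we may rename the items so that the set is $S$ and the pair is $(x_i,x_{i+1})$. That cube has positive probability, and on it Lemma 2 is strict. Averaging over cubes proves the inequality.

For a single list of accuracy $\phi$, every $U$ is empty or of the form $\{b_v=1\}$, and every step is an equality. ∎

### Proof of Corollary 1

Identify an $\ell$-set with its increasing tuple of indices. These tuples form a distributive lattice under the coordinatewise order, whose covering moves replace an index $i$ by $i+1$. Let $\nu$ be the law of the top $\ell$ of a single list. The equality in Theorem 1 shows that $\nu(S)$ is proportional to $q$ raised to the sum of the indices in $S$. Hence $\nu(S\vee T)\nu(S\wedge T)=\nu(S)\nu(T)$.

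The FKG inequality [6] states that if a probability measure on a finite distributive lattice satisfies this relation with "$\ge$", then any two nonincreasing functions have nonnegative covariance. By Theorem 1, $G(S)=\Pr[f=S]/\nu(S)$ is strictly decreasing. So $G-\varepsilon V$ is nonincreasing for some $\varepsilon>0$, and
$$\mathbb E\,V(f)-\mathbb E_\nu V=\operatorname{Cov}_\nu(G,V)\ge\varepsilon\operatorname{Var}_\nu(V)>0.$$
For the last claim, let $V$ be the indicator of choosing $x_1$. ∎

### Proof of Proposition 1

Let $\Gamma(a,b,c)=(b,c,a)$. Let $t$ and $s$ be the top items of lists 1 and 2. Let $E$ be the event that $t\ne s$ and that, after $t$ and $s$ are deleted, list 1 equals $\Gamma$ of list 2. The rule $g$ picks $s$ on $E$ and $t$ otherwise.

This rule is neutral. Moving the winner up one place either puts it on top of both lists or leaves $t$, $s$ and $E$ unchanged, so $g$ is monotone in the usual sense. Moreover,
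$$\Pr[g=x_1]-\Pr[t=x_1]=\Pr[s=x_1,E]-\Pr[t=x_1,E].$$

Draw two independent Mallows lists on four items and delete the top item of the first from both. Call the remainders $\rho$ and $\tau$, respectively. By (M2), the difference above equals $-\frac1{[5]}\big(1-\frac1{[5]}\big)\Delta$, where
$$\Delta=\Pr[\tau=\Gamma\rho]-\Pr[\rho=\Gamma\tau].$$
We show that $\Delta>0$.

Suppose the deleted item is the $j$th best of the four, and call the others $1,2,3$ in true order. Write $|\sigma|$ for the number of inversions of $\sigma$. By (M3), $(j,\rho,\tau)$ has probability proportional to $q^{j-1+|\rho|+|\tau|}H_j(\tau)$. Here $H_j(\tau)$ is the sum, over the four ways to reinsert the deleted item into $\tau$, of $q$ raised to the number of new inversions. So $\Delta$ is a positive multiple of $\sum_jq^{j-1}\Delta_j$, where
$$\Delta_j=\sum_\sigma q^{|\sigma|+|\Gamma\sigma|}\big(H_j(\Gamma\sigma)-H_j(\sigma)\big).$$

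The functions $H_1$ and $H_4$ are constant, so $\Delta_1=\Delta_4=0$. Put
$$\omega_1=(1+q)^2,\qquad\omega_2=2q(1+q),\qquad\omega_3=q(1+q)^2.$$
Then $H_2=\omega_i$ when item 1 is $i$th from the top, and $H_3=\omega_i$ when item 3 is $i$th from the bottom. The cycles of $\Gamma$ are $123\to231\to312$ and $132\to321\to213$, with inversion counts $0,2,2$ and $1,3,1$. Summing over them gives
$$\Delta_2=-\Delta_3=(q^2-q^4)(\omega_1+\omega_3-2\omega_2)=(q^2-q^4)(1+q)(1-q)^2>0.$$
Hence $\sum_jq^{j-1}\Delta_j=(q-q^2)\Delta_2>0$. ∎

### A bound on posterior odds

Let $L_P(\sigma)$ be the probability of the profile $P$ when the true order is $\sigma$. Let $W_P(y)$ be the sum of $L_P(\sigma)$ over the orders $\sigma$ that start with $y$. A neutral rule has the same success probability under every true order, so
$$\Pr[f=x_1]=\frac1{n!}\sum_P W_P(f(P)),\tag{3}$$
with an expectation on the right if $f$ is randomized.

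Let $t$ be the top of list 1, let $c\ne t$, and let $R=(r_1,\dots,r_{n-2})$ order the other items. For $0\le j\le n-2$ define
$$\sigma_j=(t,r_1,\dots,r_j,c,r_{j+1},\dots),\qquad\sigma'_j=(c,r_1,\dots,r_j,t,r_{j+1},\dots).$$
Then
$$W_P(c)-W_P(t)=\sum_R\sum_{j=0}^{n-2}\big(L_P(\sigma'_j)-L_P(\sigma_j)\big).\tag{4}$$

**Lemma 4.** *Suppose that for every $P$ we have $L_P(\sigma)=e^{-\phi_1d(\sigma,\pi^1)}K_P(\sigma)$, where exchanging two adjacent items of $\sigma$ changes $\ln K_P$ by at most $\psi$. If (1) fails, no neutral rule picks $x_1$ more often than list 1.*

*Proof.* Put $\lambda=e^{-(\phi_1-\psi)}$ and $\eta=e^{-(\phi_1+\psi)}$. The order $\sigma_j$ arises from $\sigma_0$ by $j$ adjacent exchanges. The order $\sigma'_j$ arises from $\sigma_0$ by moving $t$ down $j+1$ times, and each of these moves increases the distance to $\pi^1$. Therefore
$$L_P(\sigma_j)\ge\eta^jL_P(\sigma_0),\qquad L_P(\sigma'_j)\le\lambda^{j+1}L_P(\sigma_0).\tag{5}$$
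If (1) fails, (4) gives $W_P(c)\le W_P(t)$ for all $P$ and $c$. By (3), always picking $t$ is optimal. ∎

### Proof of Theorem 2

Lemma 4 applies with $K_P(\sigma)$ proportional to $\prod_{v\ge2}e^{-\phi_vd(\sigma,\pi^v)}$. So the first statement implies the third. The second trivially implies the first.

Now assume (1), and consider a profile that triggers an override. Every list has $c$ above every $r_i$, and every list other than list 1 has $t$ last. Both bounds in (5) are then equalities, so $W_P(c)>W_P(t)$. By (3) the override rule strictly beats list 1, which is the best single list by (M3).

Finally, (1) says that $D_n=\sum_{j=0}^{n-2}(\lambda^{j+1}-\eta^j)>0$. If $\lambda\ge1$, this holds for all $n\ge3$, and also $e^\psi>\cosh\phi_1$. If $\lambda<1$, then since $\lambda>\eta$, the summands change sign once, from negative to positive. So $D_n$ starts negative, falls, and then increases strictly to
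$$\frac{\lambda}{1-\lambda}-\frac1{1-\eta}.$$
This limit is positive exactly when $2\lambda>1+\lambda\eta$, that is, when $e^\psi>\cosh\phi_1$. ∎

### Proof of Theorem 3

Put $\alpha=(1-w)\phi_h$ and $\beta=w\phi_h$. Up to a factor independent of $\sigma$,
$$L_P(\sigma)=\frac{e^{-\phi_ad(\sigma,\pi^a)-\alpha d(\sigma,\pi^h)}}{Z(\sigma)},\qquad Z(\sigma)=\sum_\tau e^{-\alpha d(\sigma,\tau)-\beta d(\pi^a,\tau)}.$$

**Part 1.** An adjacent exchange in $\sigma$ changes every $d(\sigma,\tau)$ by one, so it changes $\ln Z(\sigma)$ by at most $\alpha$. Lemma 4 thus applies with $\phi_1=\phi_a$ and $\psi=2\alpha$. If $\psi>0$, the last paragraph of the previous proof shows that (1) fails for all $n$. If $\psi=0$, it fails term by term.

**Part 2.** Let $\phi_a=\phi_h=\phi$, $q=e^{-\phi}$ and $B=[n-1]$. Then $[n]=1+qB\ge B\ge1$. Since $w\le1/2$, we have $\kappa:=e^{\beta-\alpha}\le1$ and $e^{-2\alpha}\le q$.

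*The human alone.* Fix $\pi^a$ and the human's order of the items other than $x_1$. Moving $x_1$ down one place in her list multiplies its probability by at least $q$. She therefore ranks $x_1$ first with probability at most $1/[n]$, and it suffices to beat the algorithm.

By (3) and (4), it is enough to fix $\pi^a=(t,c,\dots)$, $\pi^h=(c,\dots,t)$ and $R$, and to show that $\sum_j(L_P(\sigma'_j)-L_P(\sigma_j))>0$.

*Rewriting the likelihood.* Let $Y(\sigma)=e^{\beta d(\pi^a,\sigma)}Z(\sigma)$. The term of $\tau$ in $Y(\sigma)$ is a product over the pairs on which $\tau$ disagrees with $\sigma$. A pair contributes $q$ if $\pi^a$ agrees with $\sigma$ on it, and $\kappa$ otherwise. We use this description to define $Y$ for orders of subsets of the items as well.

Now $L_P(\sigma)$ is proportional to $e^{-\alpha(d(\sigma,\pi^a)+d(\sigma,\pi^h))}/Y(\sigma)$. Each pair containing $t$ contributes exactly 1 to the sum of the two distances. A pair $\{c,r_i\}$ contributes 2 if $\sigma$ has $r_i$ above $c$, and 0 otherwise. So for some $C>0$ independent of $j$,
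$$L_P(\sigma'_j)=\frac{C}{Y(\sigma'_j)},\qquad L_P(\sigma_j)=\frac{Ce^{-2\alpha j}}{Y(\sigma_j)}\le\frac{Cq^j}{Y(\sigma_j)}.\tag{6}$$

*Estimating $Y$.* Let $Y_j$ be the value of $Y$ on $\sigma_j$ with $t$ deleted. Renaming $c$ as $t$ shows that it is also the value on $\sigma'_j$ with $c$ deleted. We build each $\tau$ by inserting the deleted item after $i$ others. For $\sigma_j$, inserting $t$ contributes $q^i$. For $\sigma'_j$, inserting $c$ contributes 1 if $i=0$ and at most $q^{i-1}$ otherwise, because only the pair $\{c,t\}$ has factor $\kappa$. Thus
$$Y(\sigma_j)=(1+qB)Y_j,\qquad Y(\sigma'_j)\le(1+B)Y_j.\tag{7}$$

Next compute $Y_j$ by inserting $c$ after $i$ items in an order of $r_1,\dots,r_{n-2}$. At least $i-j$ of those items are among $r_{j+1},\dots,r_{n-2}$, and each of these contributes $q$. All other factors are at most 1. The insertion therefore contributes at most $q^{\max(i-j,0)}$, with equality when $j=0$. Hence
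$$Y_0=B\,Y(R),\qquad Y_j\le(j+B)\,Y(R).\tag{8}$$

*Summing.* By (6) and (7),
$$L_P(\sigma'_j)-L_P(\sigma_j)\ge\frac{C}{(1+B)(1+qB)}\cdot\frac{\delta_j}{Y_j},\qquad \delta_j=1+qB-q^j(1+B).$$
Here $\delta_0=-(1-q)B$ and $\delta_1=1-q$. For $j\ge2$,
$$\delta_j\ge \delta_2=(1-q)(1+q+qB)\ge(1-q)B.$$
Since $n\ge5$, the indices $j=0,1,2,3$ all occur. Dropping any further terms, which are positive, and using (8) gives
$$\frac{Y(R)}{1-q}\sum_j\frac{\delta_j}{Y_j}\ge-1+\frac1{1+B}+\frac B{2+B}+\frac B{3+B}=\frac{B(B^2+2B-1)}{(1+B)(2+B)(3+B)}.$$
The right side is positive because $B\ge1$. ∎
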